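# Geometry of α-Flat Families of Distributions by Means of Radial Vector Fields

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of the Pythagorean and projection theorems of Nagaoka and Amari on a simply connected α-flat manifold. The α-divergence from a point is the potential of the radial vector field centred there, and its Hessian for the −α-connection is the metric, whatever the centre. The Pythagorean relation and the uniqueness of the α-projection to a −α-convex set then follow by calculus in one variable, without dual coordinates or Legendre transformations. The dualistic structure comes afterwards from the same lemma. That lemma also applies to a manifold of probability distributions whose extension to finite measures is α-flat. There α-projections are extreme points of the divergence $D$, and the converse holds when the extension is α-convex. Uniqueness is proved when $(1-\alpha^2)D<4$, and an example shows that it can fail otherwise.

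*Key words and phrases.* α-connection, α-divergence, α-projection, Pythagorean relation, concircular vector field.

## 1. Introduction

The approximation of a distribution by a member of a given family is a basic problem of statistics. Nagaoka and Amari [10] solved it geometrically. They showed that an α-flat manifold is also −α-flat and carries a natural divergence. This divergence obeys a Pythagorean relation, its extreme points on a submanifold are the feet of orthogonal α-geodesics, and the foot on a −α-convex set is unique. We take these assertions together, Theorems 3–9 of [10], as the main theorem of that paper.

The shortest proof known to us is the standard one ([10], [1, Chapter 3]). It constructs a dual affine coordinate system $\eta$ and a Legendre pair of potentials $F,G$, and defines the divergence by a formula in $F,G,\theta,\eta$. It then expands a sum of three divergences to get the Pythagorean relation, differentiates the formula to get the projection theorem, and combines the Pythagorean relation with positivity to get uniqueness. The last steps are brief, but all of them depend on the preceding construction.

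The present paper removes that construction from the argument. We integrate the radial field centred at $p$ and obtain a function $D_p$ with $\nabla^*dD_p=g$. The projection theorem is then the definition of $D_p$. The Pythagorean relation says that $D_p-D_q$ is affine along −α-geodesics, and uniqueness says that $D_p$ is strictly convex along them. None of this uses the flatness of the dual connection. The Legendre structure is recovered in Section 3.3, where $D$ is identified with the divergence of [10]. From differential geometry we take only the Poincaré lemma and the existence of affine coordinates, both of which the standard proof also uses.

The ingredients have a history. The relation between the gradient of the divergence and geodesics appears in Fujiwara and Amari [6]. The idea of defining a divergence as the work done against a radial field is due to Henmi and Kobayashi [7] and, in another form, to Ay and Amari [2] (see also Felice and Ay [4]). These are the works closest to ours. Their aim is to extend the divergence beyond flat manifolds, with the flat theory as the known model. The fields of Lemma 1 are the concircular fields of Riemannian geometry (Yano [13]), and radial fields of Hessian structures are studied by Fox [5]. Dymetman [3] derives the Pythagorean and projection theorems from a single identity in the special case of exponential families. Our contribution is to base the whole theory of [10] on the one equation of Lemma 1, an arrangement which we have not seen elsewhere.

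In Section 4 we treat Theorems 10–12 of [10], which concern a manifold of probability distributions that need not itself be flat. One of them has to be corrected. The uniqueness asserted in Theorem 11 of [10] is false as a global statement. We prove it under a condition which always holds locally, and which holds globally for α-families.

## 2. Differential Geometry of Dual Connections

### 2.1. Metric and α-connections

Let $M$ be a family of finite measures with densities $m$ with respect to $\mu$. As in [10], $M$ is diffeomorphic to $R^n$ and the densities have a common support. The function $\ell=\log m$ is smooth in the parameters, with linearly independent first derivatives. The integrals below are assumed to exist and to be differentiable under the integral sign.

Put $a=(1-\alpha)/2$ and $b=(1+\alpha)/2$. The metric $g=\langle\ ,\ \rangle$ and the α-connection $\nabla$ are given by

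$$\langle A,B\rangle=\int A\ell\,B\ell\;m\,d\mu, \tag{2.1}$$

$$\langle\nabla_AB,C\rangle=\int (AB\ell+a\,A\ell\,B\ell)\,C\ell\;m\,d\mu. \tag{2.2}$$

The −α-connection $\nabla^*$ has $b$ in place of $a$. Both are torsion-free, since $AB\ell-BA\ell=[A,B]\ell$. Differentiating (2.1) and using $a+b=1$, we obtain

$$A\langle B,C\rangle=\langle\nabla_AB,C\rangle+\langle B,\nabla^*_AC\rangle. \tag{2.3}$$

Lemma 1 and Section 3 use nothing else about measures. They hold for any two torsion-free connections satisfying (2.3) on a connected, simply connected Riemannian manifold.

Geodesics are affinely parametrized by $t\in[0,1]$. A set is called *α-convex* when any two of its points are joined by an α-geodesic lying in it. Uniqueness of this geodesic, which is required in [10], will not be needed.

### 2.2. Concircular vector fields

**Lemma 1.** *Let a vector field $X$ and a smooth function $\varphi$ satisfy $\nabla_AX=\varphi A$ for all $A$.*

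1) *There is a function $f$ with $\operatorname{grad}f=X$, and $\nabla^*df=\varphi g$. In particular, along a −α-geodesic $c$,*
$$(f\circ c)''=\varphi\,|\dot c|^2 .$$

2) *Along an α-geodesic $c$ starting at a zero of $X$,*
$$X(c(t))=\lambda(t)\,\dot c(t),\qquad \lambda(t)=\int_0^t\varphi(c(\tau))\,d\tau .$$

*Proof.* For $\omega=\langle X,\cdot\rangle$, (2.3) gives

$$(\nabla^*_A\omega)(B)=A\langle X,B\rangle-\langle X,\nabla^*_AB\rangle=\langle\nabla_AX,B\rangle=\varphi\langle A,B\rangle .$$

This is symmetric in $A,B$, and $\nabla^*$ is torsion-free, so $d\omega=0$. Hence $\omega=df$ by the Poincaré lemma, which proves 1). In 2), the field $X-\lambda\dot c$ vanishes at $t=0$ and has covariant derivative $\varphi\dot c-\lambda'\dot c=0$. ∎

## 3. Geometry of α-flat Manifold

### 3.1. Radial fields and α-divergence

Let $M$ be α-flat, that is, let the curvature of $\nabla$ vanish. Then $M$ has α-affine coordinates. By this we mean functions $\theta^1,\dots,\theta^n$ on $M$ which form a coordinate system near each point and whose basis fields $\partial_i$ are $\nabla$-parallel. We do not assume that $\theta$ is injective or has a convex image. Repeated indices are summed.

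The *radial field* centred at $p\in M$ is

$$R_p=(\theta^i-\theta^i(p))\,\partial_i .$$

It does not depend on the choice of affine coordinates, and it satisfies $R_p(p)=0$ and $\nabla_AR_p=A$. By Lemma 1 with $\varphi=1$, there is exactly one function $D_p$ with

$$\operatorname{grad}D_p=R_p,\qquad D_p(p)=0, \tag{3.1}$$

and along every −α-geodesic $c$ it satisfies

$$(D_p\circ c)''=|\dot c|^2 . \tag{3.2}$$

We call $D(p,q)=D_p(q)$ the *α-divergence*. Theorem 2 will show that it is the divergence of [10].

### 3.2. Pythagorean relation and α-projection

A point $q$ of a submanifold $S$ is an *α-extreme point* for $p$ when it is a critical point of $D_p|_S$. It is an *α-projection* of $p$ to $S$ when some α-geodesic $c$ from $p$ ends at $q$ orthogonally to $S$.

For a closed domain $V$ with smooth boundary and $p\notin V$, an α-projection to $V$ means an α-projection to $\partial V$ whose geodesic arrives from outside $V$. This convention is used in the proof in [10], and it is needed even for a Euclidean disc. Then $\dot c(1)$ is an inward normal. Thus, whether $V$ is a submanifold or a domain, an α-projection $q$ satisfies

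$$\langle\dot c(1),w\rangle\ge0 \tag{3.3}$$

for the initial velocity $w$ of every curve in $V$ starting at $q$.

**Theorem 1.** *Let $M$ be α-flat.*

1) *If $c$ is an α-geodesic from $p$ to $q$, then $\operatorname{grad}D_p(q)=\dot c(1)$. Hence $c$ is orthogonal to the level set of $D_p$ through $q$, and $q$ is an α-extreme point on a submanifold $S\ni q$ if and only if $c$ is orthogonal to $S$ at $q$. In an α-convex $M$, therefore, α-extreme points and α-projections coincide.*

2) *If $c_1$ is an α-geodesic from $q$ to $p$ and $c_2$ is a −α-geodesic from $q$ to $r$, then*
$$D(p,r)=D(p,q)+D(q,r)-\langle\dot c_1(0),\dot c_2(0)\rangle . \tag{3.4}$$

3) *Let $V$ be a −α-convex submanifold, or a closed −α-convex domain with smooth boundary. An α-projection $q$ of $p$ to $V$ satisfies $D(p,r)>D(p,q)$ for all other $r\in V$. In particular, there is at most one α-projection.*

4) *$D(p,q)>0$ whenever $p\ne q$ are joined by an α-geodesic or by a −α-geodesic.*

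*Proof.* 1) This is (3.1) and Lemma 1, 2) with $\lambda(t)=t$.

2) The right-hand side of (3.2) does not depend on $p$, so $y=(D_p-D_q)\circ c_2$ is an affine function of $t$. We have

$$y(0)=D(p,q),\qquad y(1)=D(p,r)-D(q,r),\qquad y'(0)=\langle R_p(q),\dot c_2(0)\rangle .$$

By 1), applied to $c_1$ reversed, $R_p(q)=-\dot c_1(0)$. Hence $y(1)=y(0)+y'(0)$ is (3.4).

3) Join $q$ to $r$ by a −α-geodesic in $V$. Along it, $D_p$ has nonnegative initial slope by 1) and (3.3), and it is strictly convex by (3.2). Hence it is strictly increasing.

4) Along an α-geodesic from $p$, the derivative of $D_p$ is $t|\dot c|^2$. Along a −α-geodesic from $p$, it is strictly convex, with initial value and slope zero. ∎

The proviso in 4) is also implicit in [10], where positivity is deduced from convexity in $\theta$.

### 3.3. Dual coordinate systems and Legendre transformations

**Theorem 2.** *An α-flat manifold is −α-flat. It has −α-affine coordinates $\eta_i$, with basis fields $\partial^i$, and functions $F,G$ such that*

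$$\langle\partial_i,\partial^j\rangle=\delta_i^j,\qquad dF=\eta_i\,d\theta^i,\qquad dG=\theta^i\,d\eta_i,\qquad F+G=\theta^i\eta_i . \tag{3.5}$$

*The Hessian of $F$ in $\theta$ is $(g_{ij})$, and that of $G$ in $\eta$ is its inverse. For every choice of $\eta,F,G$ satisfying (3.5),*

$$D(p,q)=F(p)+G(q)-\theta^i(p)\,\eta_i(q). \tag{3.6}$$

*The −α-divergence from $p$ to $q$ is $D(q,p)$.*

*Proof.* Let $\eta_i$ and $G$ be the potentials given by Lemma 1 for the fields $\partial_i$ (with $\varphi=0$) and $\theta^i\partial_i$ (with $\varphi=1$). Put $F=\theta^i\eta_i-G$. The forms $d\eta_i=\langle\partial_i,\cdot\rangle=g_{ij}\,d\theta^j$ are independent and $\nabla^*$-parallel. Hence $\nabla^*$ is flat with affine coordinates $\eta$, and (3.5) and the two Hessians can be read off.

Given (3.5), the right-hand side of (3.6), as a function of $q$, vanishes at $p$ and has differential $(\theta^i-\theta^i(p))\,d\eta_i=\langle R_p,\cdot\rangle$. It is therefore $D_p$. Exchanging $(\nabla,\theta,F)$ with $(\nabla^*,\eta,G)$ preserves (3.5) and exchanges $p$ with $q$ in (3.6), which proves the last assertion. ∎

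Formula (3.6) is the definition of the divergence in [10]. It also gives

$$D(p,q)+D(q,p)=(\theta^i(p)-\theta^i(q))(\eta_i(p)-\eta_i(q)),$$

so both $\theta$ and $\eta$ are injective when $M$ is α-convex. The proof of the main theorem is now complete.

## 4. Manifolds of Probability Distributions

### 4.1. α-divergence on P

Let $P$ be a manifold of probability densities, and let $M(P)=\{e^sp : s\in R,\ p\in P\}$ be its extension. We assume throughout this section that $M(P)$ is α-flat, and we restrict its divergence $D$ to $P$. By (2.2), the α-connection $\nabla^P$ of $P$ is the tangential part of $\nabla$.

Let $T=\int m\,d\mu=e^s$ be the total mass, and put $N=\partial/\partial s$. Since $N\ell=1$, (2.1) and (2.2) give

$$N=\operatorname{grad}T,\qquad \nabla_AN=aA,\qquad \nabla^*_AN=bA . \tag{4.1}$$

As $\langle N,N\rangle=T$, the field $N$ is a unit normal of $P=\{T=1\}$. Put

$$\kappa=ab=(1-\alpha^2)/4 .$$

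For $p\in P$, let $X_p$ be the gradient of $D_p$ within $P$. It is the tangential part of $R_p$, and it vanishes at $p$.

**Lemma 2.** *For all $A$ tangent to $P$,*

$$\nabla^P_AX_p=(1-\kappa D_p)\,A .$$

*Proof.* For any $A$ tangent to $M(P)$, (2.3) and (4.1) give

$$A\langle R_p,N\rangle=\langle A,N\rangle+b\langle R_p,A\rangle=A(T+bD_p).$$

Comparing values at $p$, we find

$$\langle R_p,N\rangle=T-1+bD_p . \tag{4.2}$$

Thus $X_p=R_p-bD_pN$ on $P$, and $\nabla_AX_p=A-ab\,D_pA-b(AD_p)N$. Take the tangential part. ∎

Lemma 1 therefore applies on $P$, with $f=D_p$ and $\varphi=1-\kappa D_p$. For $\alpha=0$ this is Obata's equation [11] for the function $1-\kappa D_p$.

### 4.2. α-projection in P

In this subsection, projections and convex subsets of $P$ refer to the geodesics of $P$.

**Theorem 3.** *Let $M(P)$ be α-flat, and let $p\in P$.*

1) *Every α-projection of $p$ to a submanifold of $P$ is an α-extreme point. The α-geodesics from $p$ are orthogonal to the level sets of $D_p$ wherever $X_p\neq0$.*

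2) *If $M(P)$ is α-convex, then $X_p$ vanishes only at $p$, and every α-extreme point is an α-projection.*

3) *If $\kappa D_p<1$ on $P$, then assertion 3) of Theorem 1 holds in $P$ for the point $p$.*

*Proof.* Along an α-geodesic $c$ from $p$ to $q$, Lemmas 1 and 2 give $X_p(q)=\lambda(1)\dot c(1)$. This proves 1). Under the hypothesis of 3) we have $\varphi>0$. Then $\lambda(1)>0$ and $D_p$ is strictly convex along nonconstant −α-geodesics. These are the only two facts used in the proof of Theorem 1, 3).

For 2), let $q\ne p$, and join $p$ to $q$ by an α-geodesic $e^{s(t)}c(t)$ of $M(P)$, with $c(t)\in P$. Its final velocity is $R_p(q)$, so $\dot c(1)=X_p(q)$. Writing $\ell=s+l$ with $l=\log c$, we have

$$\ddot\ell+a\dot\ell^{\,2}=(\ddot l+a\dot l^{\,2})+2a\dot s\,\dot l+(\ddot s+a\dot s^2).$$

Insert this in (2.2), with $C$ tangent to $P$. The last bracket does not depend on the sample point, and $C\ell$ has mean zero. The geodesic equation therefore gives

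$$\nabla^P_{\dot c}\dot c+2a\dot s\,\dot c=0 .$$

Thus $e^{2as}\dot c$ is parallel along $c$, and it is nonzero because $p\neq q$. So $c$ is, after reparametrization, an α-geodesic of $P$ which arrives at $q$ in the direction $X_p(q)\ne0$. This proves 2). ∎

The convexity in 2) is the hypothesis of Theorem 8 of [10], on which the proof of Theorem 10 there rests. The condition in 3) holds in each of the following cases.

- It holds after $P$ is replaced by a small ball about $p$, since $D_p(p)=0$.
- It holds for $\alpha=\pm1$, since $\kappa=0$.
- It holds for $|\alpha|>1$ when $M(P)$ is α-convex, since $\kappa<0$ and $D\ge0$.
- It holds for every α-family.

To see the last case, let $\alpha\ne\pm1$. For an α-family, $m^a$ is an affine function of $\theta$ on $M(P)$, so that $R_p(m^a)=m^a-p^a$. At $q\in P$, (4.2) then gives

$$bD(p,q)=R_pT=\frac1a\int q^b(q^a-p^a)\,d\mu ,$$

that is, $1-\kappa D(p,q)=\int p^aq^b\,d\mu>0$.

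*Remark.* Let $c$ be a −α-geodesic of $P$ from $q$ to $r$ with $\dot c(0)\perp X_p(q)$. Along $c$, the function

$$z=D_p-D(p,q)-(1-\kappa D(p,q))\,D_q$$

satisfies $z''=-\kappa|\dot c|^2z$ and $z(0)=z'(0)=0$. Hence $z=0$, that is,

$$D(p,r)=D(p,q)+(1-\kappa D(p,q))\,D(q,r).$$

This is Kurose's Pythagorean formula for the present $P$. He obtained it for statistical manifolds of constant curvature by affine immersions ([8]; see also [9], [12]). It shows what goes wrong when $\kappa D(p,q)=1$.

### 4.3. A family with non-unique projections

**Example.** Let $\alpha=0$, so that $\kappa=1/4$ and $\nabla=\nabla^*$ is the Levi-Civita connection. On the unit sphere of $R^3$, let $P$ consist of the von Mises–Fisher densities

$$C_k\exp(k\,u\cdot x),\qquad |u|=1,\quad u_1+u_3>0,$$

where $k>0$ is fixed by $k\coth k=5$. By rotational symmetry, the metric of $P$ is $\beta|du|^2$ with

$$\beta=\tfrac12k^2\,E[1-(u\cdot x)^2]=k\coth k-1=4 .$$

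The metric of $M(P)$ is $e^s(ds^2+4|du|^2)$, which is Euclidean in $\theta=2e^{s/2}u$. Thus $M(P)$ is an open Euclidean half-space, and it is 0-flat and 0-convex. The manifold $P$ is an open hemisphere of radius 2.

Let $p$ be the point $u=(0,0,1)$, and let $V=\{u\in P:u_3\le0\}$. The closed domain $V$ and its boundary, which is half of the equator, are both 0-convex. Each point of $\partial V$ is joined to $p$ by a meridian which lies in $P$, stays outside $V$ until its end, and meets $\partial V$ orthogonally. Every point of $\partial V$ is therefore a 0-projection of $p$, both to $\partial V$ and to $V$.

Hence both parts of Theorem 11 of [10] fail for this family. On $\partial V$ we have $D_p=\frac12|\theta-\theta(p)|^2=4$, so that $\kappa D_p=1$.

## 5. Conclusion

We have derived the geometry of a simply connected α-flat manifold from the equation $\nabla_AX=\varphi A$. The radial fields, with $\varphi=1$, give the divergence, the Pythagorean relation and the projection theorems. The parallel fields, with $\varphi=0$, give the dual coordinates. On a manifold of probability distributions with α-flat extension, the tangential parts of the radial fields have $\varphi=1-\kappa D_p$, and α-projections to −α-convex sets are unique when this factor is positive. The existence of projections and the geometry of function spaces have not been considered here.
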